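\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rz}{\mathbb R}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\He}{d_{\rm H}}
\newcommand{\sL}{\mathsf L}
\newcommand{\sD}{\mathsf D}
\newcommand{\cT}{\mathcal T}
\newcommand{\Id}{{\rm Id}}
\newcommand{\pen}{{\rm pen}}
\newcommand{\err}{{\rm err}}

\title{Minimax drift estimation from discrete measurements of diffusions under common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ diffusions sharing a Brownian noise at $J$ equidistant times, and estimate their drift up to an additive constant. For H\"older regularity $\beta\ge2$, we prove that the minimax quadratic risk has order $n^{-2\beta/(2\beta+1)}+J^{-2}$ whenever $n$ is bounded by a power of $J$. For arbitrary $n$ and $J$, this order is correct up to a power of $\log n$. The term $J^{-2}$ is a loss of information: no smooth drift can be distinguished from its translate by $c/J$. This obstruction is absent both for independent paths and in the regression model used as a proxy for the system. For fixed $J\ge2$, consistent estimation remains possible, but only at a logarithmic rate, even in a one-parameter family. A penalized projection estimator attains the upper bound adaptively.
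\end{abstract}

\section{Introduction}

This paper concerns the system of stochastic differential equations
\begin{equation}\label{model}
dX_i(t)=b(X_i(t))\,dt+\sigma\big(\sqrt\rho\,dW_0(t)+\sqrt{1-\rho}\,dW_i(t)\big),\qquad X_i(0)=x_0,
\end{equation}
for $i=1,\dots,n$. Here $W_0,\dots,W_n$ are independent Brownian motions, $\sigma>0$ and $\rho\in(0,1)$. The data are the positions $X_{i,j}:=X_i(t_j)$ at the times $t_j=j/J$, $0\le j\le J$. We ask how well $b$ can be estimated, as a function of the number $n$ of individuals and the number $J$ of measurements.

Without common noise, the problem is well documented. Nonparametric estimators from independent paths are studied in \cite{CG20,DDM}, and interacting particles in \cite{DMH,AHPP}. Estimators built on the Euler scheme have a discretization bias, but in the classical models this bias belongs to the method. Higher order expansions reduce it to any power of the step \cite{Kessler,AS}, and polynomial rates survive with a fixed step \cite{GHR}. Weakly correlated paths are treated in \cite{CM}. For Model (\ref{model}), Genon-Catalot and Lar\'edo \cite{GL} estimate a parametric drift at rate $\sqrt n$ when both $n$ and $J$ grow. Le Gall and Liu \cite{LL} test for the presence of the common noise.

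Our starting point is the work of Comte and Neubert \cite{CN}, which extends that of Comte and Genon-Catalot \cite{CG26}. They name (\ref{model}) as their original object of interest and replace it by a regression model with an i.i.d.\ design, in which the common noise is one random variable per measurement time. They obtain an adaptive estimator with variance term $\sigma^2m/(nJ)$ in dimension $m$, and identify the level of $b$ as the feature damaged by the common noise. The normalized increments of (\ref{model}) have noise variance $\sigma^2J$. The proxy therefore suggests that, apart from its level, $b$ can be estimated with risk $n^{-2\beta/(2\beta+1)}$ whatever $J$ is.

We show that the diffusion system behaves differently. Its minimax risk modulo constants has order
\[
n^{-2\beta/(2\beta+1)}+J^{-2}\qquad\text{for } n\le J^\alpha,
\]
where $\alpha$ is arbitrarily large (Theorem \ref{main}). The common noise damages a second feature of the drift, its \emph{location}, through the unobserved motion of $W_0$ between two measurements. This happens at every smooth drift (Theorem \ref{translate}), so no higher order scheme and no exact likelihood computation can remove the second term. We know of no earlier lower bound in terms of $J$ for this model. The closest phenomenon is the theorem of Clark and Cameron \cite{CC}, which limits the pathwise approximation of an equation with known coefficients from the increments of its noise. The difficulty here is that the $n$ individuals do carry information on $W_0$ between measurements, and more of it as $n$ grows.

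Section \ref{sec:model} introduces the notation and the estimator, and explains the role of translations. Section \ref{sec:minimax} contains the minimax rate and the lower bound. The adaptive upper bound is in Section \ref{sec:adapt}, and Section \ref{sec:fixed} treats fixed $J$. The main steps of the proofs follow the statements, and the remaining arguments are in Section \ref{sec:proofs}. Classical tools are recalled in the Appendix.

\section{Model and minimal contrast estimator}\label{sec:model}

\subsection{General notation}

Set $\Delta=1/J$, $\sigma_0=\sigma\sqrt\rho$ and $\sigma_1=\sigma\sqrt{1-\rho}$, and let $\Pb_b^{n,J}$ be the law of the data. We estimate $b$ on $A=[0,1]$, with loss given by the seminorm
\[
\|g\|_A^2:=\min_{c\in\Rz}\int_A(g(x)-c)^2dx .
\]
Let $\beta\ge2$ have integer part $k$. The class $\mathcal B(\beta,L)$ consists of the functions $b\in C^k(\Rz)$ such that
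\[
\max_{p\le k}\|b^{(p)}\|_\infty\le L,\qquad |b^{(k)}(x)-b^{(k)}(y)|\le L|x-y|^{\beta-k},\qquad \int_\Rz(b^2+b'^2)\le L^2 .
\]
Among the upper bounds, only that of Section \ref{sec:fixed} uses the last condition. The minimax risk is
\[
\mathcal R_{n,J}:=\inf_{\widehat b}\sup_{b\in\mathcal B(\beta,L)}\E\|\widehat b-b\|_A^2 ,
\]
where the estimators may use $\sigma,\rho,\beta,L$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\sigma,\rho,x_0,\beta,L$. We write $\TV$ for the total variation distance and $\He$ for the Hellinger distance, with $\He^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Applied to random variables, these distances refer to their laws.

\subsection{Minimal contrast estimator}

For $1\le j\le J-1$, let $Y_{i,j}=J(X_{i,j+1}-X_{i,j})$ and $I_j=\{i:X_{i,j}\in A\}$. For an array $u=(u_{i,j})$, put $\widetilde u_{i,j}=u_{i,j}-|I_j|^{-1}\sum_{k\in I_j}u_{k,j}$ if $i\in I_j$, and $\widetilde u_{i,j}=0$ otherwise. Define
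\[
\langle u,v\rangle_j:=\frac1n\sum_{i=1}^n\widetilde u_{i,j}\widetilde v_{i,j}=\frac1n\sum_{i=1}^nu_{i,j}\widetilde v_{i,j},\qquad
\langle u,v\rangle_{n,J}:=\frac1J\sum_{j=1}^{J-1}\langle u,v\rangle_j ,
\]
with associated seminorms $\|\cdot\|_j$ and $\|\cdot\|_{n,J}$. A function $g$ is identified with the array $(g(X_{i,j}))$.

Let $\varphi_0=\mathbf 1_A,\varphi_1,\dots$ be the orthonormal Legendre polynomials of $A$, extended by zero. They satisfy $\varphi_k^2\le2k+1$. On $S_m={\rm span}\{\varphi_1,\dots,\varphi_m\}$, let $\widehat b_m$ be the minimizer of least norm of
\[
\gamma_{n,J}(g):=\|g\|_{n,J}^2-2\langle Y,g\rangle_{n,J}.
\]
Up to a constant factor, this is the large $n$ form of the contrast of \cite{CN}, restricted to the individuals lying in $A$.

\subsection{About level and location identifiability}\label{sec:ident}

Replacing $b$ by $b+c$ and $W_0(t)$ by $W_0(t)-ct/\sigma_0$ leaves all paths unchanged. The Kullback divergence between $\Pb^{n,J}_{b+c}$ and $\Pb^{n,J}_b$ is thus at most $c^2/(2\sigma_0^2)$. This is the reason for working modulo constants.

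Translations are more delicate. For a continuous path $v$ on $[0,\Delta]$, let $K_v(x,\cdot)$ be the law of $\zeta_\Delta$, where
\begin{equation}\label{kernel}
d\zeta_t=b(\zeta_t+v_t)\,dt+\sigma_1dW_t,\qquad \zeta_0=x,
\end{equation}
and $W$ is a Brownian motion. Set $w^j_t=\sigma_0(W_0(t_j+t)-W_0(t_j))$. Suppose that the drift is $b(\cdot+\theta)$. Given $W_0$, the sequences $(X_{i,j})_j$ are then independent Markov chains, and
\begin{equation}\label{chain}
X_{i,j+1}-w^j_\Delta\quad\text{is drawn from}\quad K_{w^j+\theta}(X_{i,j},\cdot).
\end{equation}
So the translation acts as if the common noise jumped by $\theta$ just after each measurement and jumped back just before the next. Such a modification is singular with respect to the Wiener measure, and Girsanov's theorem gives nothing. We will show that $n$ individuals see $w^j$ essentially through a finite-dimensional statistic, on which the two jumps have a finite cost.

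\section{Minimax risk bounds}\label{sec:minimax}

\subsection{The minimax rate}

\begin{thm}\label{main}
Let $\beta\ge2$, $L>0$ and $\lambda_{n,J}:=1+\log(n)/\log(2J)$. For all $n\ge2$ and $J\ge1$,
\[
c\left(n^{-\frac{2\beta}{2\beta+1}}+\frac1{J^2\lambda_{n,J}^6}\right)\le\mathcal R_{n,J}\le C\left(n^{-\frac{2\beta}{2\beta+1}}+\frac1{J^2}\right).
\]
In particular, for every $\alpha>0$, we have $\mathcal R_{n,J}\asymp n^{-2\beta/(2\beta+1)}+J^{-2}$ uniformly over $n\le J^\alpha$.
\end{thm}

The theorem determines exactly how many measurements are needed.

\begin{cor}\label{threshold}
Along any sequence $J=J_n$, we have $\mathcal R_{n,J}=O(n^{-2\beta/(2\beta+1)})$ if and only if $n^{\beta/(2\beta+1)}=O(J)$.
\end{cor}

\begin{proof}
Sufficiency is immediate. Conversely, the lower bound forces $J\lambda_{n,J}^3\ge cn^{\beta/(2\beta+1)}$. Since $\lambda_{n,J}\le C\log n$, this gives $J\ge cn^{1/4}$. Hence $\lambda_{n,J}$ is bounded, and the claim follows.
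\end{proof}

\subsection{Translations of the drift}

Let $b$ belong to $C_b^\infty$, the space of smooth functions that are bounded together with each of their derivatives. With $\partial=d/dx$, define the differential operators
\[
\sD=\frac{\sigma_1^2}2\partial^2,\qquad \sL_0=\sD+b\,\partial,\qquad \sL_l=\frac{b^{(l)}}{l!}\,\partial\quad(l\ge1).
\]
The generator of (\ref{kernel}) has Taylor series $\sum_lv_t^l\sL_l$. Let $E_d$ be the linear span of the products $\sL_{l_1}\cdots\sL_{l_m}$ with $2m+l_1+\dots+l_m=d$. These spaces are finite-dimensional, with $E_0=\Rz\,\Id$ and $E_1=\{0\}$. Set
\[
Q_M:=1+\sum_{d=1}^{2M-1}d\,\dim E_d .
\]

\begin{thm}\label{translate}
Let $b\in C_b^\infty$ and let $M\ge2$ be an integer. Let $B\ge1$ satisfy $\|b^{(p)}\|_\infty\le B^{p+1}p!$ for $0\le p\le2M$. There is $C_B\ge1$, depending only on $B,\sigma,\rho$, such that for all $n$, $J$ and $\theta$,
\begin{equation}\label{TVbound}
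\TV\big(\Pb^{n,J}_{b(\cdot+\theta)},\Pb^{n,J}_b\big)\le\frac{J|\theta|\sqrt{Q_M}}{\sigma\sqrt\rho}+nJ\left(\frac{C_BM}J\right)^{M/2}.
\end{equation}
The same bound holds if $W_0(t_1),\dots,W_0(t_J)$ are added to the data.
\end{thm}

The first term does not involve $n$, and the second is controlled by the choice of $M$. This gives the following result, proved in Section \ref{sec:proofmain}.

\begin{cor}\label{twopoint}
We have $\TV(\Pb^{n,J}_{b(\cdot+\theta)},\Pb^{n,J}_b)\le1/2$ in each of the following cases.
\begin{enumerate}
\item[(i)] $b\in C_b^\infty$ is arbitrary, $n\le J^\alpha$ and $|\theta|\le c/J$, where $c>0$ depends on $b,\alpha,\sigma,\rho$.
\item[(ii)] $b(x)=ax/(1+x^2)$, $n$ and $J$ are arbitrary and $|\theta|\le c/(J\lambda_{n,J}^3)$, where $c>0$ depends on $a,\sigma,\rho$.
\end{enumerate}
\end{cor}

The obstruction is therefore already parametric. In the translation family of the function in (ii), which for $a=4$ is one of the test functions of \cite{CN}, uniformly $\sqrt n$-consistent estimation of $\theta$ requires $J\ge c\sqrt n$.

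\begin{proof}[Proof of Theorem \ref{translate}]
We may assume $M\le J$ and $|\theta|\le\sigma_0\Delta$, since otherwise the bound exceeds one. For a continuous path $v$ on $[0,\Delta]$, put $U_0(v)=\Id$ and
\begin{equation}\label{defU}
U_d(v):=\sum_{m\ge1}\ \sum_{2m+l_1+\dots+l_m=d}\left(\int_{0<s_1<\dots<s_m<\Delta}v_{s_1}^{l_1}\cdots v_{s_m}^{l_m}\,ds\right)\sL_{l_1}\cdots\sL_{l_m}\ \in E_d .
\end{equation}
Let $U(v)=(U_d(v))_{1\le d<2M}$, and write $w$ for any one of the paths $w^j$. The first lemma says that $U(v)$ almost determines $K_v$.

\begin{lem}\label{approx}
There is a nonnegative function $\err(v)$ such that $U(v)=U(v')$ implies
\[
\sup_x\TV\big(K_v(x,\cdot),K_{v'}(x,\cdot)\big)\le\tfrac12\big(\err(v)+\err(v')\big),
\]
and such that $\E[\err(w+\theta)]\le(C_BM/J)^{M/2}$ whenever $|\theta|\le\sigma_0\Delta$.
\end{lem}

The second lemma bounds the cost of moving the endpoint of a Brownian path while its iterated integrals are held fixed.

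\begin{lem}\label{entropy}
Let $E_0,\dots,E_D$ be finite-dimensional real vector spaces, and let $F_{d,l}:E_{d-2-l}\to E_d$ be linear maps. Let $W$ be a standard Brownian motion, let $Z_0\in E_0$ be deterministic and constant in time, and set
\[
Z_d(t)=\sum_{l=0}^{d-2}\int_0^tW_s^l\,F_{d,l}Z_{d-2-l}(s)\,ds,\qquad 1\le d\le D .
\]
With $Z=(Z_1,\dots,Z_D)$ and $Q=1+\sum_dd\dim E_d$, we have, for all $t>0$ and $a\in\Rz$,
\[
\He\big((Z(t),W_t+a),(Z(t),W_t)\big)\le\frac{|a|}2\sqrt{Q/t}.
\]
\end{lem}

\emph{Step 1: adding a constant to the path.} Since $[\partial,\sL_l]=(l+1)\sL_{l+1}$, differentiating (\ref{defU}) gives $\frac d{da}U_d(v+a)=[\partial,U_{d-1}(v+a)]$. Writing ${\rm ad}=[\partial,\cdot\,]$, we obtain
\[
U_d(v+a)=\sum_{k=0}^d\frac{a^k}{k!}\,{\rm ad}^k\,U_{d-k}(v).
\]
Thus $U(v+a)=\Gamma_aU(v)$ for a map $\Gamma_a$ that does not depend on $v$.

\emph{Step 2: the jump at the end of the interval.} Let $\epsilon=|\theta|\sqrt{JQ_M}/(2\sigma_0)$. Apply Lemma \ref{entropy} to $W=w/\sigma_0$, with $Z_0=\Id$ and $F_{d,l}V=\sigma_0^lV\sL_l$. Then $Z(\Delta)=U(w)$, so $(U(w),w_\Delta+\theta)$ and $(U(w),w_\Delta)$ are within Hellinger distance $\epsilon$. Applying the map $(u,x)\mapsto(\Gamma_\theta u,x)$ yields
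\begin{equation}\label{jump1}
\He\big((U(w+\theta),w_\Delta+\theta),(U(w+\theta),w_\Delta)\big)\le\epsilon .
\end{equation}

\emph{Step 3: the jump at the start of the interval.} Apply Lemma \ref{entropy} to the reversed Brownian motion $W_t=(w_{\Delta-t}-w_\Delta)/\sigma_0$, now with $F_{d,l}V=\sigma_0^l\sL_lV$. Then $Z(\Delta)=U(w-w_\Delta)$, so $(U(w-w_\Delta),w_\Delta+\theta)$ and $(U(w-w_\Delta),w_\Delta)$ are within distance $\epsilon$. Applying the map $(u,x)\mapsto(\Gamma_xu,x)$ yields
\begin{equation}\label{jump2}
\He\big((U(w+\theta),w_\Delta+\theta),(U(w),w_\Delta)\big)\le\epsilon .
\end{equation}

\emph{Step 4: coupling.} By (\ref{jump1}), (\ref{jump2}) and the independence of the $J$ paths $w^j$,
\[
\TV\Big(\big(U(w^j+\theta),w^j_\Delta\big)_j,\big(U(w^j),w^j_\Delta\big)_j\Big)\le2\epsilon\sqrt J=\frac{J|\theta|\sqrt{Q_M}}{\sigma_0}.
\]
Take a maximal coupling of these two vectors, and extend it to the underlying paths through their conditional laws. We obtain two Brownian motions $W_0$ and $\bar W_0$ such that, outside an event of probability at most $2\epsilon\sqrt J$,
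\[
U(w^j+\theta)=U(\bar w^j)\quad\text{and}\quad w^j_\Delta=\bar w^j_\Delta\qquad\text{for all }j .
\]
In that case $W_0$ and $\bar W_0$ agree at all times $t_j$. Use $W_0$ for the system with drift $b(\cdot+\theta)$ and $\bar W_0$ for the system with drift $b$. Given both noises, couple the transitions (\ref{chain}) maximally, one at a time. By Lemma \ref{approx}, the probability that the identities above hold and one of the $nJ$ couplings fails is at most $nJ(C_BM/J)^{M/2}$. This proves (\ref{TVbound}).
\end{proof}

\begin{rem}
For the heat kernel of a Carnot group, Baudoin and Bonnefont \cite[Proposition 2.6]{BB} express the horizontal Fisher information by the homogeneous dimension. Lemma \ref{entropy} is an analogue for a process with drift that need not have a density. Its proof bounds a gradient by an entropy increment, an idea used for random walks in \cite{BDKY}.
\end{rem}

\section{Adaptive result}\label{sec:adapt}

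Let $N=\lceil n^{1/5}\rceil$ and define
\[
\widehat m:=\arg\min_{1\le m\le N}\big\{\gamma_{n,J}(\widehat b_m)+\pen(m)\big\},\qquad\pen(m)=\kappa\sigma^2\frac mn,\qquad
\widetilde b:=\widehat b_{\widehat m}\mathbf 1_{\{\|\widehat b_{\widehat m}\|_A\le n\}} .
\]
The estimator does not use $\rho$, $\beta$ or $L$. Let $e_m(b)$ be the uniform distance on $A$ from $b$ to the polynomials of degree at most $m$.

\begin{thm}\label{adapt}
Let $b\in C^2(\Rz)$, with $b,b',b''$ bounded by $L$, and let $\kappa\ge2304$. There are $J_0$ and $C$, depending only on $\sigma,\rho,x_0,L,\kappa$, such that for all $n\ge2$ and $J\ge J_0$,
\[
\E\|\widetilde b-b\|_A^2\le C\min_{1\le m\le N}\left\{e_m^2(b)+\frac mn\right\}+\frac C{J^2}.
\]
\end{thm}

The proof follows the penalization scheme of \cite{CGR,CN}, with two additions. The design density is random and can be very small on $A$. Also, the usual bound on the Euler residual would give $1/J$ in place of $1/J^2$.

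\begin{proof}
Given $W_0$, the paths are i.i.d. Let $p_j$ be the conditional density of $X_{i,j}$, and set
\[
\|g\|_W^2:=\frac1J\sum_{j=1}^{J-1}\min_c\int_A(g-c)^2p_j,\qquad\Lambda:=\frac1J\sum_{j=1}^{J-1}\inf_Ap_j ,
\]
so that $\|g\|_W^2\ge\Lambda\|g\|_A^2$.

\begin{lem}\label{design}
There is $J_0\ge L$ such that, for $J\ge J_0$, we have $\E[\Lambda^{-60}]\le C$. Moreover, there is an event $\Omega$ with $\Pb(\Omega^c)\le Cn^{-3}$ on which $\frac12\|g\|_W^2\le\|g\|_{n,J}^2\le\frac32\|g\|_W^2$ for all $g\in S_N$.
\end{lem}

For $0\le i\le n$, let $\eta_{i,j}=J\int_{t_j}^{t_{j+1}}(W_i(s)-W_i(t_j))ds$. This is a centered Gaussian variable with variance $1/(3J)$. Taylor's formula gives
\[
Y_{i,j}=b(X_{i,j})+Jw^j_\Delta+\sigma_0b'(X_{i,j})\eta_{0,j}+\varepsilon_{i,j}+r_{i,j},
\]
where $\varepsilon_{i,j}=\sigma_1\{J(W_i(t_{j+1})-W_i(t_j))+b'(X_{i,j})\eta_{i,j}\}$ and
\[
|r_{i,j}|\le\frac{L^2}J+\frac L2\sup_{t_j\le s\le t_{j+1}}|X_i(s)-X_{i,j}|^2 .
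\]
In particular $\E\|r\|_{n,J}^4\le CJ^{-4}$. The term $Jw^j_\Delta$ is removed by the centering. For the two other noise terms, define
\[
\nu_0(g)=\frac{\sigma_0}J\sum_{j=1}^{J-1}\eta_{0,j}\langle b',g\rangle_j,\qquad\nu_1(g)=\langle\varepsilon,g\rangle_{n,J},
\]
and set $T_0=\sup\{\nu_0(g):g\in S_N,\|g\|_A=1\}$ and $T_m=\sup\{\nu_1(g):g\in S_m,\|g\|_W=1\}$ for $m\ge1$.

\begin{lem}\label{process}
Let $\Xi=\mathbf 1_\Omega\max_{1\le m\le N}(T_m^2-144\sigma^2m/n)_+$. For $J\ge J_0$, we have $\E[T_0^4]\le CJ^{-4}$ and $\E[\Xi^2]\le Cn^{-2}$.
\end{lem}

Fix $m\le N$. Let $b_m\in S_m$ be the polynomial of best uniform approximation of $b$, minus its mean on $A$. Then $\|b-b_m\|_{n,J}$ and $\|b-b_m\|_A$ are at most $e_m(b)$. With $u=\widehat b_{\widehat m}-b_m$, the definition of $\widehat m$ implies
\[
\|u\|_{n,J}^2\le2\langle b-b_m+r,u\rangle_{n,J}+2\nu_0(u)+2\nu_1(u)+\pen(m)-\pen(\widehat m).
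\]
The first term on the right is at most $\frac12\|u\|_{n,J}^2+2(e_m(b)+\|r\|_{n,J})^2$. The next two sum to at most $\frac18\|u\|_W^2+16T_0^2/\Lambda+16T_{m\vee\widehat m}^2$. Since $\kappa\ge16\cdot144$, we get on $\Omega$
\[
\frac\Lambda8\|u\|_A^2\le\frac18\|u\|_W^2\le2(e_m(b)+\|r\|_{n,J})^2+\frac{16T_0^2}\Lambda+16\,\Xi+2\pen(m).
\]
Divide by $\Lambda$ and apply the Cauchy--Schwarz inequality with the two lemmas. This bounds $\E[\|\widehat b_{\widehat m}-b\|_A^2\mathbf 1_\Omega]$ as required.

If $n\ge2L$, the truncation cannot increase the loss, and the contribution of $\Omega^c$ is at most $(n+L)^2\Pb(\Omega^c)\le C/n$. If $n<2L$, the loss is at most $9L^2\le C/n$.
\end{proof}

\section{A fixed number of measurements}\label{sec:fixed}

When $J$ is fixed, the individuals reveal the kernels $K_{w^j}$, each of which involves an unknown Brownian path. One could suspect that $b$ is then not identifiable. The next result shows that it is, so the factor $\lambda_{n,J}^{-6}$ cannot simply be deleted from Theorem \ref{main}.

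\begin{thm}\label{fixed}
Fix $J\ge2$. There are $c,C,\gamma>0$, which may also depend on $J$, such that for all $n\ge2$,
\[
c\,(\log n)^{-6}\le\mathcal R_{n,J}\le C\,(\log n)^{-\gamma}.
\]
\end{thm}

The estimator uses only the rare individuals that travel very far in one step. They cross $A$ before the common noise has had time to move.

For comparison, when $\rho=0$ the risk is at most $Cn^{-2/11}$ uniformly in $J\ge2$; see Remark \ref{rhozero}. Both the logarithmic rate and the term $J^{-2}$ are thus caused by the common noise, however small $\rho>0$ is. We do not determine the exact logarithmic factor when $n$ exceeds every power of $J$, and we do not treat $\beta<2$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{approx}}

Let $P_\tau=e^{\tau\sD}$ be the heat semigroup. Fix $f\in C_b^\infty$ with $\|f\|_\infty\le1$; such functions suffice to compute total variation. Differentiating the Gaussian density gives
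\begin{equation}\label{heat}
\|\partial^rP_\tau f\|_\infty\le\sqrt{r!}\,(\sigma_1^2\tau)^{-r/2}\le\big(M/(\sigma_1^2\tau)\big)^{r/2},\qquad r\le M .
\end{equation}
For $a\in\Rz$ and a differential operator $V$, put
\[
\cT(a)V=(\sD+b(\cdot+a)\partial)V-V\sD,\qquad G_m(a_1,\dots,a_m)=\cT(a_1)\cdots\cT(a_m)\Id .
\]

\emph{Step 1: the size of $G_m$.} Call $c\prod_kb^{(p_k)}(x+a_{i_k})$ a monomial. Its degree is $\sum_k(p_k+1)$ and its size is $|c|\prod_kB^{p_k+1}p_k!$. The size of a formal sum of monomials is the sum of their sizes, and it bounds the uniform norm when all degrees are at most $2M$. Differentiation in $x$ raises a degree $k$ to $k+1$ and multiplies the size by $Bk$. Now
\[
\cT(a)(g\,\partial^r)=\big(\sigma_1^2g'+b(\cdot+a)g\big)\partial^{r+1}+\big(\tfrac12\sigma_1^2g''+b(\cdot+a)g'\big)\partial^r .
\]
Let $C_0=2(1+\sigma_1^2)B^2$. If $g$ has degree at most $2M-2$, the two brackets have size at most $C_0M$ and $C_0M^2$ times that of $g$, respectively. By induction, for $m\le M$ we have $G_m=\sum_{r\le m}g_{m,r}\partial^r$, where $g_{m,r}$ has degree $2m-r$ and size at most $\binom mrC_0^mM^{2m-r}$.

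Let $0<\tau\le\Delta$, so that $M\tau\le1$, and let $C_1=C_0(1+1/\sigma_1)$. By (\ref{heat}),
\begin{equation}\label{Gm}
\|G_mP_\tau f\|_\infty\le C_0^m\Big(M^2+\frac{M^{3/2}}{\sigma_1\sqrt\tau}\Big)^m\le\big(C_1M^{3/2}\tau^{-1/2}\big)^m .
\end{equation}

For $1\le m<M$, let $G_m^\circ$ be the Taylor polynomial of $G_m$ at $(a_1,\dots,a_m)=0$, of degree less than $q=2M-2m$. Replace each $a_i$ by $za_i$ in a monomial of degree $k\le2m$. Applying $\frac1{q!}\partial_z^q$ produces monomials of degree at most $2M$, and multiplies the size by at most
\[
\binom{k+q-1}q\big(B\max_i|a_i|\big)^q\le4^M\big(B\max_i|a_i|\big)^q .
\]
Taylor's formula therefore gives
\begin{equation}\label{Gtaylor}
\|(G_m-G_m^\circ)P_\Delta f\|_\infty\le4^M\big(B\max_i|a_i|\big)^{2M-2m}\big(C_1M^{3/2}\Delta^{-1/2}\big)^m .
\end{equation}

\emph{Step 2: expansion of $K_v$.} Put $\mathsf G_0(s)=\Id$,
\[
\mathsf G_m(s)=\int_{s<s_1<\dots<s_m<\Delta}G_m(v_{s_1},\dots,v_{s_m})\,ds_1\cdots ds_m,\qquad u(s,\cdot)=\sum_{m<M}\mathsf G_m(s)P_{\Delta-s}f .
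\]
Then $u(\Delta,\cdot)=f$ and $-\partial_s\mathsf G_m=\cT(v_s)\mathsf G_{m-1}$. The sum telescopes:
\[
\big(\partial_s+\sD+b(\cdot+v_s)\partial\big)u=\big(\cT(v_s)\mathsf G_{M-1}(s)\big)P_{\Delta-s}f .
\]
By It\^o's formula for (\ref{kernel}) and by (\ref{Gm}),
\[
\|K_vf-u(0,\cdot)\|_\infty\le\int_0^\Delta\frac{\tau^{M-1}}{(M-1)!}\big(C_1M^{3/2}\tau^{-1/2}\big)^Md\tau\le2\big(eC_1\sqrt{M\Delta}\big)^M .
\]
Let $u^\circ$ be obtained from $u(0,\cdot)$ by replacing $G_m$ by $G_m^\circ$ for $1\le m<M$. By (\ref{Gtaylor}), $\|K_vf-u^\circ\|_\infty\le\err(v)$, where
\[
\err(v):=2\big(eC_1\sqrt{M\Delta}\big)^M+4^M\sum_{m=1}^{M-1}\frac{M^m}{m!}\big(C_1\sqrt{M\Delta}\big)^m\big(B\|v\|_\infty\big)^{2M-2m}.
\]
For $q\le2M$ and $|\theta|\le\sigma_0\Delta$, we have $\E\|w+\theta\|_\infty^q\le(C\sigma_0\sqrt{M\Delta})^q$ with a numerical constant $C$. Since $M\Delta\le1$, $2M-m\ge M$ and $\sum_mM^m/m!\le e^M$, the bound on $\E[\err(w+\theta)]$ follows.

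\emph{Step 3: $u^\circ$ depends on $v$ only through $U(v)$.} The Taylor coefficients of $\cT(a)$ are $\cT_0V=\sL_0V-V\sD$ and $\cT_lV=\sL_lV$ for $l\ge1$. Hence $u^\circ=\sum_{d<2M}V_dP_\Delta f$, where $V_d$ is defined like $U_d$, with $\cT_{l_1}\cdots\cT_{l_m}\Id$ in place of $\sL_{l_1}\cdots\sL_{l_m}$. We claim that
\[
V_d=\sum_{k\le d/2}U_{d-2k}(v)\,\frac{(-\Delta\sD)^k}{k!}.
\]
To see this, compute both sides on $[s,\Delta]$ in place of $[0,\Delta]$, so that the factor $\Delta$ becomes $\Delta-s$. Both then solve the triangular system
\[
-\partial_sV_d=\sum_{l=0}^{d-2}v_s^l\,\sL_lV_{d-2-l}-V_{d-2}\sD\qquad(d\ge2),
\]
with $V_0=\Id$, $V_1=0$ and $V_d=0$ at $s=\Delta$. This proves the claim. If $U(v)=U(v')$, it follows that $\|K_vf-K_{v'}f\|_\infty\le\err(v)+\err(v')$. \qed

\subsection{Proof of Lemma \ref{entropy}}

By scaling, $(W_t,(Z_d(t))_d)$ has the law of $(t^{1/2}W_1,(t^{d/2}Z_d(1))_d)$. We may therefore take $t=1$. Fix coordinates on $\Rz\times E_1\times\dots\times E_D$, let $\mathbf e=(1,0,\dots,0)$, and define
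\[
\Phi\big(x,(z_d)_d\big)=\Big(x,\Big(z_d+\sum_{l=0}^{d-2}x^lF_{d,l}z_{d-2-l}\Big)_d\Big),\qquad z_0:=Z_0 .
\]
This map is triangular, and is a bijection with Jacobian one. Let $\Theta_0$ be a standard Gaussian vector, and let $\Theta_k=\Phi(\Theta_{k-1})+\xi_k\mathbf e$, with independent standard Gaussian variables $\xi_k$. Each $\Theta_k$ has a bounded density $f_k$ and finite moments, hence a finite differential entropy $h(\Theta_k)$.

\emph{Step 1: the entropy grows logarithmically.} The first coordinate of $\Theta_k$ has variance $k+1$. By induction on $d$, using the inequalities of H\"older and Minkowski, the $E_d$-component is $O(k^{d/2})$ in every $\mathbb L^q$. Since Gaussian laws maximize entropy under second moment constraints,
\begin{equation}\label{growth}
h(\Theta_k)\le\frac Q2\log k+O(1).
\end{equation}

\emph{Step 2: its increments control a Fisher information.} Differentiating the Gaussian convolution gives $(\partial_xf_k/f_k)(\Theta_k)=-\E[\xi_k\mid\Theta_k]$. Hence
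\[
\mathcal I_k:=4\int(\partial_x\sqrt{f_k})^2=1-\E[{\rm Var}(\xi_k\mid\Theta_k)].
\]
As $\Phi$ preserves entropy, $h(\Theta_k\mid\xi_k)=h(\Theta_{k-1})$. Writing the mutual information of $\xi_k$ and $\Theta_k$ in its two forms, we get
\[
h(\Theta_k)-h(\Theta_{k-1})=h(\xi_k)-h(\xi_k\mid\Theta_k)\ge-\tfrac12\log(1-\mathcal I_k)\ge\tfrac12\mathcal I_k .
\]
With (\ref{growth}), this gives $\sum_{i\le k}\mathcal I_i\le Q\log k+O(1)$. Consequently $\liminf_kk\,\mathcal I_k\le Q$.

\emph{Step 3: passage to the limit.} Let $\bar\Theta_k$ be $\Theta_k$ with its first coordinate divided by $k^{1/2}$ and its $E_d$-component divided by $k^{d/2}$. Integrating $\partial_x\sqrt{f_k}$ along the shift gives
\[
\He(\bar\Theta_k+a\mathbf e,\bar\Theta_k)=\He(\Theta_k+a\sqrt k\,\mathbf e,\Theta_k)\le\frac{|a|}2\sqrt{k\,\mathcal I_k}.
\]
Now $\bar\Theta_k$ has the law at time one of the Euler scheme for $(W,Z)$ with step $1/k$, started from a point that tends to zero. By induction on $d$, each component of this scheme is a Riemann sum converging uniformly on $[0,1]$, almost surely. So $\bar\Theta_k$ converges in law to $(W_1,Z(1))$. The lower semicontinuity of $\He$ concludes the proof. \qed

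\subsection{Proofs of Corollary \ref{twopoint} and Theorem \ref{main}}\label{sec:proofmain}

\begin{proof}[Proof of Corollary \ref{twopoint}]
Refining the grid can only increase total variation. We may thus apply (\ref{TVbound}) with $kJ$ in place of $J$, for any integer $k\ge1$.

(i) Take $M=\lceil2\alpha\rceil+4$, any admissible $B$, and $k=\lceil4(C_BM)^{M/2}\rceil$. The second term of (\ref{TVbound}) is at most $(C_BM)^{M/2}/(kJ)\le1/4$. The first is at most $1/4$ if $J|\theta|$ is small enough.

(ii) Here $b^{(p)}(x)=a(-1)^pp!\,{\rm Re}\,(x+{\rm i})^{-p-1}$, so $B=1\vee|a|$ is admissible for every $M$. The same formula shows that $(1+x^2)^{p+1}b^{(p)}$ is a polynomial of degree at most $p+1$.

By Leibniz's rule, an element of $E_d$ has the form $\sum_{r\le d}g_r\partial^r$, where $g_r$ is a linear combination of products $\prod_kb^{(p_k)}$ with $\sum_k(p_k+1)=d-r$. Hence $(1+x^2)^{d-r}g_r$ is a polynomial of degree at most $d-r$. It follows that
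\[
\dim E_d\le(d+1)^2,\qquad Q_M\le16M^4 .
\]
Take $M=\lceil4\lambda_{n,J}\rceil\vee M_0$ and $k=\lceil2C_BM\rceil$. Since $n=(2J)^{\lambda_{n,J}-1}$, the second term of (\ref{TVbound}) is at most
\[
nkJ(2J)^{-M/2}\le3C_BM\,2^{-M/4}\le1/4
\]
for a large enough constant integer $M_0$. The first term is at most $4kM^2J|\theta|/\sigma_0\le CJ|\theta|\lambda_{n,J}^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bound, use the estimator $0$ if $J<J_0$. Otherwise apply Theorem \ref{adapt} with $m=\lceil n^{1/(2\beta+1)}\rceil\le N$ and Jackson's inequality $e_m(b)\le Cm^{-\beta}$.

We prove the two terms of the lower bound separately. For a small fixed $a>0$, the function $b(x)=ax/(1+x^2)$ and all its translates belong to $\mathcal B(\beta,L)$. Since $b'$ is not constant on $A$, we have $\|b(\cdot+\theta)-b\|_A\ge c|\theta|$ for small $\theta$. Corollary \ref{twopoint}(ii) and the two-point bound give $\mathcal R_{n,J}\ge cJ^{-2}\lambda_{n,J}^{-6}$.

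Next, take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, and the same $m$ as above. For a small fixed $a>0$, the functions
\[
b_\omega(x)=am^{-\beta}\sum_{k=1}^m\omega_k\psi(mx-k+1),\qquad\omega\in\{0,1\}^m,
\]
belong to $\mathcal B(\beta,L)$. They have mean zero on $A$, so the loss is the squared $\mathbb L^2(A)$ distance once the estimator is centered. Reveal $W_0$ and the complete paths. If $\omega$ and $\omega'$ differ in one coordinate, Girsanov's theorem and (\ref{aronson}) bound the Kullback divergence by
\[
\frac n{2\sigma_1^2}\,\E\int_0^1(b_\omega-b_{\omega'})^2(X_1(t))\,dt\le Ca^2nm^{-2\beta-1}\le Ca^2 .
\]
Assouad's lemma gives $\mathcal R_{n,J}\ge cm^{-2\beta}\ge cn^{-2\beta/(2\beta+1)}$.
\end{proof}

\subsection{Proofs of Lemmas \ref{design} and \ref{process}}

Given $W_0$, the process $X_i-\sigma_0W_0$ has a drift bounded by $L$ and diffusion coefficient $\sigma_1$. By (\ref{aronson}),
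\begin{equation}\label{density}
\sup_\Rz p_j\le Ct_j^{-1/2},\qquad\inf_{[0,2]}p_j\ge c\exp\big(-C_2(1+W_0(t_j)^2)/t_j\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{design}]
For $\tau\in(0,1)$, let $\Sigma=\sum_{\tau J\le j<J}1/j$, which tends to $\log(1/\tau)$ as $J\to\infty$. Choose $\tau$ and $J_0\ge L$ so that $\Sigma\ge1\vee960C_2$ for $J\ge J_0$. In this range of indices, $1/J\ge\tau/j$. By (\ref{density}) and Jensen's inequality with weights $1/(j\Sigma)$,
\[
\Lambda\ge c\,e^{-C_2G/\Sigma},\qquad G=\sum_{\tau J\le j<J}\frac{W_0(t_j)^2}{jt_j}=\sum_{\tau J\le j<J}\Big(\frac{\xi_1+\dots+\xi_j}j\Big)^2,
\]
where the $\xi_k$ are independent standard Gaussian variables. The quadratic form $G$ has trace $\Sigma$, and its eigenvalues are at most $4$ by Hardy's inequality. So $\E e^{aG}\le e^{2a\Sigma}$ for $0\le a\le1/16$. Taking $a=60C_2/\Sigma$ gives $\E[\Lambda^{-60}]\le C$.

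Let $\psi=((N+1)\varphi_0,\varphi_1,\dots,\varphi_N)^\top$, so that $|\psi|^2\le2(N+1)^2$. Let $\delta_j$ be the Frobenius norm of
\[
\frac1n\sum_{i=1}^n\psi\psi^\top(X_{i,j})-\int\psi\psi^\top p_j .
\]
Inequality (\ref{burk}), applied given $W_0$, yields $\|\delta_j\|_{\mathbb L^q}\le C_qN^2n^{-1/2}\le C_q'n^{-1/10}$.

Let $g\in S_N$ with $\|g\|_A=1$, so that $|g|\le N+1$. We have $\|g\|_j^2=\min_cn^{-1}\sum_{i\in I_j}(g(X_{i,j})-c)^2$. Both this minimum and $\min_c\int_A(g-c)^2p_j$ are attained at some $|c|\le N+1$. For such $c$, we can write $(g-c)\mathbf 1_A=\mathbf a^\top\psi$ with $|\mathbf a|^2\le2$. Therefore
\begin{equation}\label{gram}
\Big|\,\|g\|_j^2-\min_c\int_A(g-c)^2p_j\Big|\le2\delta_j .
\end{equation}
Put $\bar\delta=J^{-1}\sum_j\delta_j$. The two norms are equivalent as stated on $\Omega=\{4\bar\delta\le\Lambda\}$. Finally, $\Pb(\Omega^c)\le\E[(4\bar\delta/\Lambda)^{30}]\le Cn^{-3}$ by the Cauchy--Schwarz inequality.
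\end{proof}

\begin{proof}[Proof of Lemma \ref{process}]
The variable $T_0$ is the Euclidean norm of $\sum_jd_j$, where the vectors
\[
d_j=\sigma_0J^{-1}\eta_{0,j}\big(\langle b',\varphi_k\rangle_j\big)_{1\le k\le N}
\]
are martingale differences in the Brownian filtration. Since $\|b'\|_j\le L$, (\ref{density}) and (\ref{gram}) give $|d_j|^2\le CJ^{-2}\eta_{0,j}^2(t_j^{-1/2}+\delta_j)$. By (\ref{burk}),
\[
\|T_0\|_{\mathbb L^4}^2\le CJ^{-3}\sum_{j=1}^{J-1}(t_j^{-1/2}+1)\le CJ^{-2}.
\]

Given $W_0$ and the past up to $t_j$, the variables $(\varepsilon_{i,j})_i$ are independent, centered and Gaussian, with variance at most $\sigma_1^2(J+L)^2/J\le4\sigma^2J$. For any $g$ depending only on $W_0$ and any $a>0$, successive conditioning gives
\[
\E\big[\exp\big(a\nu_1(g)-2a^2\sigma^2\|g\|_{n,J}^2/n\big)\mid W_0\big]\le1 .
\]
If $g\in S_N$ and $\|g\|_W=1$, it follows that $\Pb(\nu_1(g)\ge x,\Omega\mid W_0)\le e^{-nx^2/(12\sigma^2)}$ for $x>0$. The unit sphere of $(S_m,\|\cdot\|_W)$ has a $1/2$-net of at most $5^m$ points, and $T_m$ is at most twice the maximum of $\nu_1$ on this net. Hence, for $y\ge0$,
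\[
\Pb\big(\Xi>48\sigma^2y/n\big)\le\sum_{m\ge1}5^me^{-3m-y}\le e^{-y},
\]
which gives $\E[\Xi^2]\le Cn^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{fixed}}

The lower bound is contained in Theorem \ref{main}. For the upper bound we may assume that $n$ is large. In this proof, constants may depend on $J$, and $w=w^1$.

\emph{Step 1: the kernel far from the diagonal.} Let $\phi$ be the $\mathcal N(0,\sigma_1^2\Delta)$ density and $\Psi(x)=\sigma_1^{-2}\int_0^xb$. Apply Girsanov's theorem to (\ref{kernel}), given $w$. Under the reference measure, $(\zeta-x)/\sigma_1$ is a Brownian motion independent of $w$, and It\^o's formula for $\Psi(\zeta_t+w_t)$ eliminates the integral in $d\zeta$. Conditioning on $\zeta_\Delta=y$, we find
\begin{equation}\label{bridge}
K_w(x,dy)=\phi(y-x)\,e^{\Psi(y+w_\Delta)-\Psi(x)}\,\mathcal Z(x,y)\,dy,\qquad\mathcal Z(x,y)=\E[e^{-R}\mid w],
\end{equation}
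where
\[
\sigma_1^2R=\int_0^\Delta b(\chi_t)\,dw_t+\frac12\int_0^\Delta(b^2+\sigma^2b')(\chi_t)\,dt,\qquad\chi_t=x+J(y-x)t+\sigma_1W^\circ_t+w_t,
\]
and $W^\circ$ is an independent Brownian bridge on $[0,\Delta]$.

Let $y>x$. The Gaussian variable $\chi_t$ has variance between $\rho\sigma^2t$ and $\sigma^2t$. Its density is thus at most $\rho^{-1/2}$ times that of $x+J(y-x)t+\sigma W_t$. The expected occupation density of the latter process is bounded by the inverse of its drift. Therefore
\[
\E\int_0^\Delta(b^2+b'^2)(\chi_t)\,dt\le\frac{L^2}{\sqrt\rho\,J(y-x)},
\]
and $\E R^2\le C/(y-x)$. Since $b$ and $b'$ are bounded, we also have $\E e^{2|R|}\le C$. It follows that
\begin{equation}\label{Zclose}
\E|\mathcal Z(x,y)-1|\le\E\big[|R|e^{|R|}\big]\le C(y-x)^{-1/2}.
\end{equation}

\emph{Step 2: the estimator.} Set $z=(\log n)^{1/3}$, $h=1/\lceil z^{1/10}\rceil$ and $A_k=[kh,kh+h^2]$ for $0\le k\le1/h$. Define
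\[
\widehat F_k=\frac{\sum_i\mathbf 1\{X_{i,1}\in A_k,\ z\le X_{i,2}\le z+1\}/\phi(X_{i,2}-X_{i,1})}{\sum_i\mathbf 1\{X_{i,1}\in A_k\}},
\]
and let $\check b=-\sigma_1^2h^{-1}\log(\widehat F_{k+1}/\widehat F_k)$ on $[kh,(k+1)h)$ for $k<1/h$. Replace $\check b$ by $0$ if it is undefined or if $\|\check b\|_A>2L$.

Let $F_k$ be the ratio of the conditional expectations, given $W_0$, of the numerator and the denominator of $\widehat F_k$. By (\ref{chain}) and (\ref{bridge}),
\[
F_k=\frac1{\int_{A_k}p_1}\int_{A_k}p_1(x)\,e^{-\Psi(x)-Jw_\Delta x/\sigma_1^2}\int_z^{z+1}\omega(u)\,\mathcal Z(x,u-w_\Delta)\,du\,dx,
\]
where $\omega(u)=\exp\{\Psi(u)+J(uw_\Delta-w_\Delta^2/2)/\sigma_1^2\}$ does not depend on $k$.

\emph{Step 3: the error.} For $\epsilon\in(0,1)$, the event $\mathcal G=\{|W_0(t_1)|+|w_\Delta|\le\sqrt{\epsilon\log z}\}$ has probability at least $1-Cz^{-c\epsilon}$. On $\mathcal G$, by (\ref{density}), the weight multiplying $\mathcal Z$ varies by a factor at most $Cz^{C_3\epsilon}$ over $A_k\times[z,z+1]$, where $C_3$ does not depend on $\epsilon$. Fix $\epsilon$ with $C_3\epsilon\le1/20$.

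Let $F_k^\circ$ be $F_k$ with $\mathcal Z$ replaced by $1$. On $\mathcal G$,
\[
\max_k|F_k/F_k^\circ-1|\le Cz^{1/20}h^{-2}\int_0^2\int_{|y-z|\le\log z}|\mathcal Z(x,y)-1|\,dy\,dx .
\]
By (\ref{Zclose}) and Markov's inequality, the right-hand side is at most $h^2$, except with probability $Cz^{-1/20}\log z$.

When both events hold, the summands defining $\widehat F_k$ are conditionally i.i.d., bounded by $e^{Cz^2}$, and have conditional means at least $e^{-Cz^2}$. Since $e^{Cz^2}=n^{o(1)}$, Chebyshev's inequality gives $\max_k|\widehat F_k/F_k-1|\le h^2$, except with probability $n^{-1+o(1)}$.

Altogether, with probability at least $1-Cz^{-c}$ and uniformly in $k$,
\[
-\sigma_1^2\log\widehat F_k=-\sigma_1^2\log\int_z^{z+1}\omega+\int_0^{kh}b+Jw_\Delta kh+O(h^2\log z).
\]
Taking differences gives $\check b=b+Jw_\Delta+O(h\log z)$ on $[0,1)$, and the truncation is inactive. The constant $Jw_\Delta$ does not affect the loss, which is always at most $9L^2$. The risk is therefore at most $Ch^2\log^2z+Cz^{-c}\le C(\log n)^{-\gamma}$. \qed

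\begin{rem}\label{rhozero}
Let $\rho=0$ and $J\ge2$, and let $\pi(x,y)$ be the transition density from time $\lfloor J/2\rfloor/J\in[1/3,1/2]$ to time $1$. Formula (\ref{bridge}) holds over this interval with $w=0$. The function $\mathcal Z$ is then symmetric and has a bounded Lipschitz logarithm. In particular $\log\{\pi(x,y)/\pi(y,x)\}=2(\Psi(y)-\Psi(x))$.

Take $h=1/\lceil n^{1/11}\rceil$. By Chebyshev's inequality, the empirical transition frequencies between all neighboring cells $A_k$ and $A_{k+1}$, in both directions, have relative error $O(h^2)$, except with probability $C/(nh^9)$. Their logarithmic ratios, multiplied by $\sigma^2/(2h)$, estimate $b$ within $O(h)$. After truncation, the risk is at most $Cn^{-2/11}$, uniformly in $J$.
\end{rem}

\section*{Appendix: auxiliary results}

\emph{Gaussian bounds} \cite{Aronson}. Let $d\zeta_t=a(t,\zeta_t)dt+\sigma_1dW_t$ and $\zeta_0=x$, where $a$ is continuous, Lipschitz in space and bounded by $L$. There is $C=C(L,\sigma_1)$ such that, for $0<t\le1$, the density $p_t$ of $\zeta_t$ satisfies
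\begin{equation}\label{aronson}
C^{-1}t^{-1/2}e^{-C(y-x)^2/t}\le p_t(y)\le Ct^{-1/2}.
\end{equation}

\emph{Burkholder's inequality.} For martingale differences $d_j$ in a Euclidean space and $q\ge2$,
\begin{equation}\label{burk}
\Big\|\sum_jd_j\Big\|_{\mathbb L^q}^2\le C_q\sum_j\|d_j\|_{\mathbb L^q}^2,
\end{equation}
where $C_q$ does not depend on the dimension.

\emph{Hardy's inequality.} For real numbers $a_k$, we have $\sum_j\big(j^{-1}\sum_{k\le j}a_k\big)^2\le4\sum_ka_k^2$.

\emph{Hellinger distance.} We have $\TV\le\He$. The distance $\He$ does not increase under measurable maps and is jointly lower semicontinuous for weak convergence. Its square is subadditive over product measures.

\emph{Reduction to testing} \cite[Theorems 2.2 and 2.12]{Tsybakov}. If two parameters at distance $\delta$ have laws within total variation $1/2$, every estimator has quadratic risk at least $\delta^2/16$ at one of them. If the laws indexed by neighboring points of $\{0,1\}^m$ have Kullback divergence at most $K$, the minimax expected Hamming loss is at least $c(K)m$, with $c(K)>0$ (Assouad's lemma).

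\end{document}
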